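# Polylogarithmic Bayesian Regret via Randomized Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized value functions in tabular reinforcement learning under the Dirichlet priors of Osband, Van Roy, Russo and Wen. With horizon $H$, $S$ states per period, $A$ actions and prior mass $\beta$, they bounded Bayesian regret over $L$ episodes by $\tilde O(H^2\sqrt{\beta SAL})$. We prove that a bootstrapped version of their algorithm has Bayesian regret $\tilde O(\beta H^2SA)$, which depends on $L$ only through logarithms. The bound holds for every $L$ and uniformly over their priors, with no assumption on action gaps. For constant $\beta$, we show that it is optimal among all algorithms up to logarithmic factors.

## 1 Introduction

Randomized least-squares value iteration (RLSVI) fits a value function to randomly perturbed data and follows the greedy policy for one episode. Osband et al. (2019, Theorem 1) analyzed a version with additive Gaussian noise. When outcome distributions have independent Dirichlet priors of mass $\beta$, they obtained the Bayesian regret bounds
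$$\tilde O\big(H^2\sqrt{\beta SAL}\big)\qquad\text{and}\qquad \tilde O\big(\beta H^3SA+H^2\sqrt{SAL}\big).\tag{1}$$
Other algorithms attain the minimax rate $\sqrt{H^3SAL}$. As those authors noted, however, a minimax lower bound need not apply to an average over their priors.

We show that it does not. The instances that force square-root regret contain actions that are both noisy and nearly tied. A Dirichlet prior of bounded mass rarely produces them: where outcomes are noisy, the prior is also spread out. Turning this observation into a sharp bound takes care, because one tie can redirect the agent through many later states and because visit counts depend on where the ties lie.

Our main result is that RLSVI with random weights on its data has Bayesian regret $\tilde O(\beta H^2SA)$. This removes the square-root term from the second bound in (1) and reduces the remaining term by a factor of $H$. The change of randomization is needed, since the Gaussian algorithm can incur regret of order $\sqrt L/\log L$ under the same assumptions.

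## 2 Literature review

Worst-case guarantees for variants of RLSVI were developed by Russo (2019), Agrawal et al. (2021) and Xiong et al. (2022), the last of which reaches the minimax rate for large $L$. Zhang et al. (2024) attain that rate up to logarithms for all $L$, and Zamir et al. (2026) remove the logarithms for large $L$. For posterior sampling under arbitrary priors, Goo and Hong (2026) prove Bayesian regret $\tilde O(\sqrt{H^3SAL}+H^2S^2A)$. These results cover more environments than ours, but all grow as $\sqrt L$.

In bandits with regular priors, optimal Bayesian regret grows as $\log^2L$ (Lai, 1987). Atsidakou et al. (2023) give finite-time versions with prior-dependent constants. Logarithmic bounds for fixed MDPs depend on inverse action gaps (Simchowitz and Jamieson, 2019; Xu et al., 2021; Chen et al., 2025). Our priors can favor arbitrarily small gaps. Moreover, even with gaps of constant size, those bounds are at least of order $H^5SA$.

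The algorithm we analyze is not new. It combines the Bayesian bootstrap (Rubin, 1981) with optimistic artificial data, as suggested by Osband and Van Roy (2015). Apart from tuning and unknown rewards, it is the one-sample case of the algorithm of Tiapkin et al. (2022), who prove regret $\tilde O(\sqrt{H^3SAL}+H^3S^2A)$ using logarithmically many samples. Our contribution is the analysis. It borrows the idea of bounding regret by a fraction of itself (see Zimmert and Seldin, 2021) and the idea of controlling a perturbed maximum through its second derivatives (Abernethy et al., 2014). Our lower bound places a new prior on the tree construction of Domingues et al. (2021).

## 3 Reinforcement learning problem

An episode has periods $t=0,\dots,H-1$ and starts from a fixed distribution over $S$ states. We call a period, state and action $y=(t,x,a)$ a *row*. Playing it produces an outcome $o=(r,x')$, consisting of a reward $r\in\{0,1\}$ and a next state, which is ignored in the last period. We call $e=(y,o)$ an *edge*, write $e\in y$, and denote its probability by $P_e$.

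**Assumption 1 (Independent Dirichlet prior).** The vectors $P_y=(P_e)_{e\in y}$ are independent, with $P_y\sim\mathrm{Dirichlet}((\alpha_e)_{e\in y})$, $\alpha_e\ge0$ and $\sum_{e\in y}\alpha_e=\beta\ge3$.

This is Assumption 3 of Osband et al. (2019), applied to every period as in their proof.

Let $J^\pi(P)$ be the expected return of a deterministic Markov policy $\pi$, and let $J^*(P)=\max_\pi J^\pi(P)$. A row is visited at most once per episode, so $J^\pi$ is affine in each $P_y$. If $\pi_\ell$ is the policy used in episode $\ell$, then
$$\mathrm{BayesRegret}(L)=\sum_{\ell=1}^L\Delta_\ell,\qquad \Delta_\ell=\mathbb E\big[J^*(P)-J^{\pi_\ell}(P)\big].$$

Let $N_e$ count the observations of $e$ before the current episode, and put $n_y=\sum_{e\in y}N_e$. The posterior is a product of Dirichlet distributions with means $\bar P_e=(\alpha_e+N_e)/(\beta+n_y)$.

## 4 Algorithms

### 4.1 Randomization via Gaussian noise

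The algorithm behind (1) adds noise of variance $3H^2/(\beta+n_y)$ to each regularized Bellman update, however predictable the row has been. This rules out a polylogarithmic bound that is uniform over priors.

**Example 1 (Nearly deterministic rewards).** Let $H=S=1$, $A=2$, $\beta=3$ and $L\ge4$. Action 1 always pays one. Action 2 fails to pay with probability $\delta\sim\mathrm{Beta}(1/\log L,\,3-1/\log L)$. With probability $\Omega(1/\log L)$ we have $\delta\in[1/(2\sqrt L),1/\sqrt L]$. Fix such a $\delta$, and let $F(n)$ count failures in the first $n$ plays of action 2.

Apply Markov's inequality to the events $F(2^j)>10\cdot2^{j/2}$ for $2^j<2L$. With probability at least $1/2$ none occurs, and then $F(n)\le10\sqrt{2n}$ for all $n\le L$. The sampled value of action 1 is Gaussian with mean one. That of action 2 is $1-F(n)/(3+n)+\sqrt{3/(3+n)}\,Z$, with $Z$ standard normal. Action 2 is therefore selected whenever $Z>9$ and the noise on action 1 is negative. This has constant probability in each episode, so Bayesian regret is $\Omega(\sqrt L/\log L)$.

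### 4.2 Randomization via the Bayesian bootstrap

Random weights make the perturbation scale with the observed residuals. Below, $\mathrm{Gamma}(k)$ has shape $k$ and unit scale.

**Algorithm 1 (Bootstrapped RLSVI with prior strength $m$).** Before each episode, set $Q_H=0$ and do the following for $t=H-1,\dots,0$ and each row $y=(t,x,a)$.

1. Draw $w_0\sim\mathrm{Gamma}(m/2)$. For each stored outcome $(r_i,x_i')$ of $y$, draw $w_i\sim\mathrm{Gamma}(1/2)$. All draws are fresh and independent.
2. Set
$$Q_t(x,a)=\arg\min_\theta\Big\{w_0(H-t-\theta)^2+\sum_{i=1}^{n_y}w_i\big(r_i+\max_{a'}Q_{t+1}(x_i',a')-\theta\big)^2\Big\}.$$

Follow the greedy policy $\tilde\pi$ for the episode, breaking ties by a fixed rule.

## 5 Regret bound

### 5.1 Bayesian regret bound

**Theorem 1 (Polylogarithmic Bayesian regret).** There are universal constants $C_0$ and $C$ with the following property. Let $\iota=\lceil C_0\log(2\beta HSAL)\rceil$ and $m=\beta\iota^{12}$. Under Assumption 1, Algorithm 1 satisfies
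$$\mathrm{BayesRegret}(L)\le C\beta H^2SA\,\iota^{13}.$$

Regret is also at most $HL$, and $\min\{HL,\beta H^2SA\}\le\sqrt{\beta H^3SAL}$. Up to logarithms, Theorem 1 thus improves the first bound in (1) by at least $\sqrt H$ for every $L$. It falls below the minimax rate once $L$ exceeds $\beta^2HSA$ by a polylogarithmic factor. For constant $\beta$, this is essentially the whole range in which the minimax rate is smaller than $HL$.

The algorithm uses the prior only through $\beta$. If $L$ is unknown, restarting with an empty buffer on blocks of doubling length costs one more logarithmic factor.

**Theorem 2 (Lower bound).** Let $S\ge16$, $A\ge2$, $H\ge3\log_2S$ and $\beta\ge3$. There is a prior satisfying Assumption 1 under which every algorithm has, for all $L$,
$$\mathrm{BayesRegret}(L)\ge c\min\{HL/\beta,\;H^2SA\},$$
where $c>0$ is universal.

For constant $\beta$ and these problem sizes, the best guarantee available under Assumption 1 is therefore $\tilde\Theta(\min\{HL,H^2SA\})$.

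The proof of Theorem 1 bounds regret plus optimism by the correlation between the random weights and the selected policy. At rows whose counts are growing quickly, this correlation is charged to a decline in optimism. At the other rows, it is controlled by the spread of the prior. Theorem 2 and the longer lemmas are proved in the appendix.

From now on, $c$ and $C$ denote positive universal constants that may change from line to line and do not depend on $C_0$. We choose $C_0$ last, so $\iota$ exceeds any given constant. A term is *negligible*, written $\mathrm{neg}$, if its magnitude is at most $(2\beta HSAL)^C\exp(-c\iota)$.

### 5.2 Sampled and truncated MDPs

**The sampled MDP.** Add to each row an artificial outcome $\dagger$ that pays $H-t$ and ends the episode. Give it the count $N_{(y,\dagger)}=m$, and put $\nu_y=m+n_y$. Edges are real unless $\dagger$ is mentioned. Pooling the weights of identical outcomes gives independent variables $\gamma_e\sim\mathrm{Gamma}(N_e/2)$. Let $\gamma_y$ be their sum over row $y$, including $\dagger$, and let $\tilde P_e=\gamma_e/\gamma_y$. Algorithm 1 is value iteration in $\tilde P$, so $\tilde\pi$ is optimal there. All returns lie in $[0,H]$.

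**Truncation.** Fix a set $\mathcal K$ of edges and numbers $\lambda_y\in[0,1]$. On reaching row $y$, the truncated MDP is killed with probability $1-\lambda_y$. Otherwise it draws an edge from $P_y$, and is killed if that edge is outside $\mathcal K$. Killing forfeits the current and all later rewards. Write $\underline J^\pi$ for the expected return and $\kappa^\pi$ for the probability of being killed. Then
$$\underline J^\pi\le J^\pi(P)\le\underline J^\pi+H\kappa^\pi.\tag{2}$$

**Derivatives.** In each of these models, edges are drawn with probabilities proportional to weights. Let $D_e$ be the derivative with respect to the logarithm of the weight of $e$, holding the policy, $\lambda$ and $\mathcal K$ fixed. Let $q_e$ be the probability that $e$ is drawn during the episode. For the expected return $J$,
$$D_eJ=q_e(V_e-V_y),\qquad |D_eJ|\le Hq_e,\tag{3}$$
where $V_e$ is the expected reward from $e$ onward and $V_y$ is its weighted average over the row. Put $D_v=\sum_ev_eD_e$ and $\|v\|^2=\sum_eq_ev_e^2$.

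**Lemma 1 (Score bounds).** For any function $Z$ of the trajectory,
$$|D_v\mathbb EZ|\le\sqrt{\mathbb EZ^2}\,\|v\|,\qquad|D_vD_w\mathbb EZ|\le2\|Z\|_\infty\|v\|\|w\|.$$

*Proof.* Let $\mathsf M_v$ be the sum, over drawn edges, of $v_e$ minus its row mean. The terms are martingale differences, so $\mathbb E\mathsf M_v^2\le\|v\|^2$. Differentiating trajectory probabilities gives $D_v\mathbb EZ=\mathbb E[Z\mathsf M_v]$ and $D_vD_w\mathbb EZ=\mathbb E[Z(\mathsf M_v\mathsf M_w-\sum_y\mathrm{Cov}_y(v,w))]$, where the sum is over rows at which a draw occurs. Apply Cauchy–Schwarz. ∎

Call an edge *heavy* if $N_e\ge\iota^{10}$ and *light* otherwise. For heavy $e$, define
$$z_e=3\sqrt{\iota/N_e},\qquad\zeta_e=2\gamma_e/N_e-1.$$

**Lemma 2 (Typical data).** For each $\ell\le L$, the following event $\mathcal E_\ell$ fails with negligible probability. At the start of episode $\ell$, in every row $y$:

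- at most $3\beta\iota$ edges have been observed;
- $|n_yP_e/N_e-1|\le z_e$ for every heavy $e$;
- the sum of $N_e+n_yP_e$ over light edges is at most $Cm/\iota$.

In episode $\ell$, we truncate with $\lambda_y=n_y/\nu_y$ and take $\mathcal K$ to be the heavy edges. Let $\mathbb E_\ell$ average over the episode's random weights, given the history and $P$. Let $d_y$ be the probability, averaged in this way, that the truncated MDP reaches $y$ under $\tilde\pi$. Put $\bar\kappa=\mathbb E_\ell\kappa^{\tilde\pi}$.

On $\mathcal E_\ell$, the chance of being killed at $y$ is at most $2m/\nu_y$. Each actual visit to $y$ increases $\nu_y$ by one, so
$$\sum_{\ell\le L}\mathbb E[\mathbf 1_{\mathcal E_\ell}\bar\kappa]\le HSA\sum_{n<L}\frac{2m}{m+n}\le2HSA\,m\iota.\tag{4}$$

### 5.3 Optimism and its decay

For a vector of counts $N$, let $\Phi(N)=\mathbb EJ^*(\tilde P)$, averaging over the weights. With $N$ the counts before episode $\ell$, define the *optimism* $\Lambda_\ell=\mathbb E[\Phi(N)-J^*(P)]$.

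For $e\in y$, let $\tilde P^{[e]}$ be $\tilde P$ with row $y$ replaced by a point mass on $e$. We measure the influence of $\gamma_e$ on the policy by
$$\phi_e(N)=\frac2{\nu_y}\,\mathbb E\big[(\gamma_e-N_e/2)\,J^{\tilde\pi}(\tilde P^{[e]})\big].$$

**Lemma 3 (Effect of one observation).** Let $e'\in y$ be random, with $\mathbb P(e'=e)\ge N_e/\nu_y$ for all $e\in y$. Then
$$\Phi(N)-\mathbb E\Phi(N+\mathbf 1_{e'})\ge\max\Big\{0,\ \frac c{\nu_y}\sum_{e\in y\text{ heavy}}\phi_e(N)-\mathrm{neg}\Big\}.$$
Moreover, integrating out $\gamma_e$ in the definition of $\phi_e$ gives $\phi_e=\mathbb EX_e$, where $X_e\in[0,H]$ is a function of the other weights.

The posterior predictive distribution meets the hypothesis because $m\ge\beta$.

**Lemma 4 (Decay of optimism).** We have $\Lambda_\ell\ge0$ for all $\ell$. For $\ell\le L$,
$$\Lambda_\ell-\Lambda_{\ell+1}\ge c\,\mathbb E\Big[\mathbf 1_{\mathcal E_\ell}\sum_y\frac{d_y}{\nu_y}\sum_{e\in y\text{ heavy}}\phi_e(N)\Big]-\mathrm{neg}.$$

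*Proof.* Extend the data by sampling all rows in turn indefinitely. By Lemma 3, the expectation of $\Phi$ never increases. Meanwhile $\tilde P\to P$ in probability, so this expectation converges to $\mathbb EJ^*(P)$. Hence $\Lambda_\ell\ge0$.

Now apply Lemma 3 to each observation of episode $\ell$. If row $y$ is reached through the sequence of edges $\xi$, the counts at that moment are $N+\mathbf 1_\xi$. Every contribution is nonnegative, so we may keep only those for which $\mathcal E_\ell$ holds and $\xi$ is *familiar*, meaning that its edges are heavy and $\sum_{e'\in\xi}1/N_{e'}\le1/\iota$.

For familiar $\xi$, the likelihood ratio of the weights under $N+\mathbf 1_\xi$ and $N$ is
$$\mathcal L=\prod_{e'\in\xi}\frac{\sqrt{\gamma_{e'}}}{\mathbb E\sqrt{\gamma_{e'}}}\ge\prod_{e'\in\xi}\sqrt{2\gamma_{e'}/N_{e'}}.$$
If $\gamma\sim\mathrm{Gamma}(k)$ and $k\ge2\iota$, then $\mathbb E(\gamma/k)^{-\iota}=\prod_{i=1}^\iota k/(k-i)\le\exp(2\iota^2/k)$. Thus $\mathbb E\mathcal L^{-2\iota}\le\exp(4\iota)$, and $\mathbb P(\mathcal L<\exp(-3))\le\exp(-2\iota)$. The counts of row $y$ are unchanged, so for heavy $e\in y$,
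$$\phi_e(N+\mathbf 1_\xi)=\mathbb E[\mathcal LX_e]\ge c\,\phi_e(N)-\mathrm{neg}.$$

It remains to bound the chance of a familiar arrival. On $\mathcal E_\ell$,
$$\sum_{e\in y\text{ heavy}}\lambda_yP_e\exp(\iota^2/N_e)\le\frac{n_y+12\beta\iota^3}{\nu_y}\le1.$$
Hence $\mathbf 1\{\text{not killed}\}\exp(\iota^2\sum_{e\in\xi}1/N_e)$ is a supermartingale in the truncated MDP. That MDP therefore reaches $y$ by a familiar sequence with probability at least $d_y-\exp(-\iota)$. Each such sequence is at least as likely in the true MDP. ∎

### 5.4 Regret decomposition

Given the history, $\tilde\pi$ is independent of $P$, and the rows of $P$ are independent. Since $J^\pi$ is affine in each row,
$$\Delta_\ell+\Lambda_\ell=\mathbb E\big[J^{\tilde\pi}(\tilde P)-J^{\tilde\pi}(\bar P)\big].\tag{5}$$
For heavy $e$, put $\psi_e=\mathbb E_\ell[\zeta_eD_e\underline J^{\tilde\pi}]$. These terms account for (5) to first order.

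**Lemma 5 (Linearization).** On $\mathcal E_\ell$, for every set $\mathcal Z$ of heavy edges,
$$\mathbb E_\ell\big[J^{\tilde\pi}(\tilde P)-J^{\tilde\pi}(\bar P)\big]\le\sum_{e\text{ heavy}}\psi_e+CH\bar\kappa+\mathrm{neg},\tag{6}$$
$$\sum_{e\in\mathcal Z}\psi_e\le\sum_{e\in\mathcal Z}\phi_e(N)+CH\bar\kappa+\mathrm{neg}.\tag{7}$$

### 5.5 Anti-concentration of the prior

The next lemma involves no learning. It says that, for most $P$, a random policy cannot correlate strongly with independent noise unless it gives up expected return.

**Definition 1 (Plans).** A *plan* consists of a truncation $(\lambda,\mathcal K)$, amplitudes $\sigma_e\ge0$, and a joint law $\mu$ of a policy $\pi$ and mutually independent bits $s_e\in\{0,1\}$. Let $q_e^\pi$ be the probability that the truncated MDP draws $e$ under $\pi$. Put
$$\underline J=\mathbb E_\mu\underline J^\pi,\qquad q_e=\mathbb E_\mu q_e^\pi,\qquad W=\sum_e\sigma_e\,\mathrm{Cov}_\mu(s_e,D_e\underline J^\pi).$$
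Set $\epsilon=\iota^{-4}$. The plan is *$\eta$-admissible at $P$* if $\sigma_e=0$ unless $e\in\mathcal K$ and $P_e\ge1/L$, and if, for all edges and rows,
$$\sigma_e\le\epsilon,\qquad\sum_{e\in y}P_e\sigma_e^2\le\epsilon^2(1-\lambda_y),\qquad\sigma_e^2q_e\le\eta.\tag{8}$$
Let $\Xi_\eta(P)\ge0$ be the supremum of $W-(J^*(P)-\underline J)$ over these plans.

**Lemma 6 (Correlation costs return).** Under Assumption 1, for $\eta\ge\exp(-\iota)$,
$$\mathbb E\,\Xi_\eta(P)\le C\iota^5\eta\,\beta H^2SA+\mathrm{neg}.$$

The supremum is inside the expectation, so the plan may depend on $P$ in any way. This is what accommodates adaptive visit counts.

### 5.6 Analysis of the correlation terms: proof of Theorem 1

Fix $\ell$ and work on $\mathcal E_\ell$. Call a row *fast* if $d_y>\iota\nu_y/\ell$ and *steady* otherwise. The sums below run over heavy edges in rows of the indicated kind. Lemma 4 gives
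$$\mathbb E\Big[\mathbf 1_{\mathcal E_\ell}\sum_{\rm fast}\phi_e\Big]\le\frac{C\ell}\iota(\Lambda_\ell-\Lambda_{\ell+1})+\mathrm{neg}.\tag{9}$$

For the steady rows we build a plan, using the truncation of episode $\ell$. For each of their heavy edges, let $\bar\zeta_e$ be $\zeta_e$ clipped to $[-z_e,z_e]$. Draw $s_e$ with success probability $1/2+\bar\zeta_e/(2z_e)$ using an independent coin, and set $\sigma_e=4z_e$. On all other edges set $s_e=\sigma_e=0$. Let $\mu$ be the law of $(\tilde\pi,s)$ given the history and $P$.

The bits are independent because the $\gamma_e$ are. Each $\zeta_e$ has mean zero, and clipping has negligible effect by the tail bound (11) below. Therefore $W=2\sum_{\rm steady}\psi_e+\mathrm{neg}$.

On $\mathcal E_\ell$, heavy edges satisfy $N_e/2\le n_yP_e\le2N_e$, and so $P_e\ge1/L$. Also,
$$\sigma_e\le12\iota^{-9/2},\qquad\sum_{e\in y}P_e\sigma_e^2\le C\min\Big\{\iota^{-9},\frac{\beta\iota^2}{n_y}\Big\}\le\epsilon^2\frac m{\nu_y},\qquad\sigma_e^2q_e=\sigma_e^2d_y\frac{n_yP_e}{\nu_y}\le\frac{288\iota^2}\ell.$$
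The plan is thus admissible with $\eta_\ell=288\iota^2/\ell$. By (2),
$$2\sum_{\rm steady}\psi_e\le\mathbb E_\ell\big[J^*(P)-J^{\tilde\pi}(P)\big]+H\bar\kappa+\Xi_{\eta_\ell}(P)+\mathrm{neg}.\tag{10}$$

Combine (5) and (6), using (7) and (9) for fast rows and (10) for steady rows:
$$\Delta_\ell+\Lambda_\ell\le\frac{\Delta_\ell}2+\frac{C\ell}\iota(\Lambda_\ell-\Lambda_{\ell+1})+\mathbb E\,\Xi_{\eta_\ell}+CH\,\mathbb E[\mathbf 1_{\mathcal E_\ell}\bar\kappa]+\mathrm{neg}.$$
Since $\Lambda_{L+1}\ge0$, summation by parts gives $\sum_{\ell\le L}\ell(\Lambda_\ell-\Lambda_{\ell+1})\le\sum_{\ell\le L}\Lambda_\ell$. As $C/\iota\le1$, the optimism terms on the right are absorbed by those on the left. Lemma 6 and (4) now give
$$\frac12\sum_{\ell\le L}\Delta_\ell\le C\iota^8\beta H^2SA+CH^2SA\,m\iota+\mathrm{neg}.$$
Substitute $m=\beta\iota^{12}$ and take $C_0$ large enough that the last term is at most one. ∎

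## 6 Closing remarks

Under Dirichlet priors of constant mass, an agent that draws one randomized value function per episode pays $\tilde O(H)$ regret per row over its entire run. No agent can do better uniformly over these priors, apart from logarithms. We have not optimized the logarithmic factors, and the prescribed $m$ is too large to serve as practical advice. Whether the linear dependence on $\beta$ is necessary remains open.

## Appendix A. Proofs of technical lemmas

We use the standard tail bound (Boucheron et al., 2013, Chapter 2)
$$\mathbb P\big(|Y-\mathbb EY|>\sqrt{2\iota\,\mathbb EY}+\iota\big)\le2\exp(-\iota),\tag{11}$$
which holds for binomial and unit-scale Gamma variables.

### A.1 Proof of Lemma 2

Generate the first $L$ outcomes of each row in advance. It suffices to prove the claims for a fixed row and sample size $n\le L$, and then take a union bound.

Let $K$ be the number of distinct outcomes among these $L$. Averaged over the prior, draw $i+1$ is new with conditional probability at most $\beta/(\beta+i)$. These bounds sum to at most $\beta\iota$. Hence $\mathbb E\exp(K)\le\exp(2\beta\iota)$, and $K\le3\beta\iota$ except with probability $\exp(-\iota)$.

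Given $P$, (11) yields the second claim. It also yields $nP_e\le3\iota^{10}$ for light edges. Observed light edges thus contribute at most $C\beta\iota^{11}=Cm/\iota$ to the third claim.

Let $\delta_i$ be the $P_y$-mass of the outcomes unseen after $i$ draws. It is nonincreasing in $i$ and, given $P$, is the conditional probability that the next draw is new. Hence $\mathbb E\exp(\frac12\sum_{i<L}\delta_i-K)\le1$. Except with probability $\exp(-\iota)$, we get $n\delta_n\le2(K+\iota)$, which handles the unobserved edges. ∎

### A.2 Proof of Lemma 3

In this proof, sums over the row include $\dagger$. Put $k_e=N_e/2$ and $k=\nu_y/2$. Let $\mathbb E_{e,s}$ denote expectation when the shape of $\gamma_e$ is increased by $s$, and define
$$\varphi(s)=\sum_{e\in y}\frac{k_e}k\,\mathbb E_{e,s}J^*(\tilde P).$$
Moving weight from a real outcome to $\dagger$ cannot decrease $J^*$, so $\mathbb E\Phi(N+\mathbf 1_{e'})\le\varphi(1/2)$. Also, $(k_e/k)\mathbb E_{e,1}J^*=\mathbb E[\tilde P_eJ^*]$, so $\varphi(1)=\varphi(0)=\Phi(N)$.

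Consider
$$\Psi=\gamma_yJ^*(\tilde P)=\max_\pi\sum_{e\in y}\gamma_eJ^\pi(\tilde P^{[e]}).$$
Since $\gamma_y$ is independent of $\tilde P$, we have $\mathbb E_{e,s}\Psi=(k+s)\mathbb E_{e,s}J^*$. It follows that
$$(2k+1)\big(\varphi(0)-\varphi(\tfrac12)\big)=\sum_{e\in y}\frac{k_e}k\big[\mathbb E_{e,1}\Psi-2\mathbb E_{e,1/2}\Psi+\mathbb E\Psi\big].\tag{12}$$

Fix $e$ with $k_e>0$ and condition on the other weights. Then $\Psi$ is convex in $\gamma_e$, with derivative $\Psi'=J^{\tilde\pi}(\tilde P^{[e]})\in[0,H]$ almost everywhere. Let $h_j$ be the $\mathrm{Gamma}(j)$ density, which is at most one for $j\ge1$. The identity $\mathrm{Cov}(\gamma_e,\mathbf 1\{\gamma_e>x\})=k_eh_{k_e+1}(x)$ gives
$$X_e=\frac{k_e}k\int h_{k_e+1}\,d\Psi'\in[0,H].$$

Write the increase of the shape by one as a sum of two independent $\mathrm{Gamma}(1/2)$ variables, each with survival function $\bar H$. The bracket in (12), conditional on the other weights, is then
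$$\int(h_{k_e}*\bar H*\bar H)\,d\Psi'\ge0.$$
Integrating $h_{1/2}$ over $[x,x+1]$ shows that $\bar H(x)\ge c\exp(-x)/\sqrt{1+x}$ for $x\ge0$. Hence $(\bar H*\bar H)(x)\ge c\,h_1(x-1)$, and the integrand above is at least $c\,h_{k_e+1}(x-1)$.

Suppose $e$ is heavy. For $x\ge k_e/2$, we have $h_{k_e+1}(x-1)/h_{k_e+1}(x)\ge(1-1/x)^{k_e}\ge c$. For $x<k_e/2$, we have $h_{k_e+1}(x)\le\exp(-k_e/6)$. The summand for $e$ in (12) is therefore at least $c\,\mathbb EX_e-\mathrm{neg}$. All summands are nonnegative and $2k+1\le2\nu_y$, which completes the proof. ∎

### A.3 Proof of Lemma 5

By (11), the following hold except with negligible probability:

- $|\zeta_e|\le z_e$ for heavy $e$, and $\gamma_e\le\iota^{10}$ for light $e$;
- $|2\gamma_{(y,\dagger)}/m-1|\le3\sqrt{\iota/m}$ and $|2\gamma_y/\nu_y-1|\le3\sqrt{\iota/\nu_y}$ for all $y$.

Assume these bounds and $\mathcal E_\ell$, and fix any policy $\pi$.

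**A family of reduced models.** Merge the light edges and $\dagger$ into one killing outcome $\perp$. Model $u$ has weights $N_e\exp(u_e)$ on heavy edges and $m\exp(u_{(y,\perp)})$ on $\perp$. Denote its return by $J(u)$ and its killing probability by $\kappa(u)$. Let $\mathcal U$ be the box $|u_e|\le\iota/\sqrt{N_e}$, $|u_{(y,\perp)}|\le1$. It contains the following three points.

| Point | Weight of heavy $e$ | Weight of $\perp$ |
|---|---|---|
| $u^0$ | $N_e$ | $m+\sum_{\rm light}N_e$ |
| $u^1$ | $2\gamma_e$ | $2\gamma_{(y,\dagger)}+2\sum_{\rm light}\gamma_e$ |
| $u^2$ | $n_yP_e$ | $m+n_y\sum_{\rm light}P_e$ |

We have $J(u^0)\le J^\pi(\bar P)$ because $N_e/\nu_y\le\bar P_e$. We also have $J^\pi(\tilde P)\le J(u^1)+H\kappa(u^1)$. Model $u^2$ is the truncated MDP, so $\kappa(u^2)=\kappa^\pi$.

Throughout $\mathcal U$, the killing probability at $y$ is of order $m/\nu_y$. For $v\in2\mathcal U$, the row mean of $v^2$ is at most $C(\beta\iota^3+m)/\nu_y$. Hence $\|v\|^2\le C\kappa(u)$ in model $u$. Lemma 1 gives $|D_v\kappa|\le C\kappa$, so $\kappa$ varies by at most a constant factor over $\mathcal U$. A second use of Lemma 1 gives
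$$|D_vD_wJ(u)|\le CH\kappa^\pi\qquad(u\in\mathcal U,\ v,w\in2\mathcal U).\tag{13}$$

**Proof of (6).** By (13),
$$J(u^1)-J(u^0)=D_{u^1-u^0}J(u^2)+O(H\kappa^\pi).$$
By (3), the $\perp$ coordinates contribute $O(H\kappa^\pi)$. A heavy coordinate of $u^1-u^0$ equals $\log(1+\zeta_e)=\zeta_e+O(\iota/N_e)$. These remainders also contribute $O(H\kappa^\pi)$, since $\sum_{\rm heavy}q_e\iota/N_e\le C\kappa^\pi$.

Finally, $D_eJ(u^2)=q_e(V_e-\lambda_yV_y)$, whereas $D_e\underline J^\pi=q_e(V_e-V_y)$. Their absolute differences sum to at most $H\kappa^\pi$. Therefore
$$J^\pi(\tilde P)-J^\pi(\bar P)\le\sum_{\rm heavy}\zeta_eD_e\underline J^\pi+CH\kappa^\pi.$$

**Proof of (7).** Let $v=\zeta\mathbf 1_{\mathcal Z}$. The last comparison of derivatives and (13) give $D_v\underline J^\pi=D_vJ(u^1)+O(H\kappa^\pi)$.

In the full sampled MDP, $\sum_{e\in y\text{ heavy}}\tilde P_e\iota/N_e\le C\tilde P_{(y,\dagger)}$. Its probabilities $\tilde q_e$ of drawing each edge therefore satisfy
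$$\sum_{\rm heavy}\tilde q_e\,\iota/N_e\le C\,\mathbb P(\dagger\text{ is drawn})\le C\kappa(u^1).\tag{14}$$
Let $Z$ be the reward collected in that MDP from the first light or artificial edge onward. Then $\mathbb EZ=J^\pi(\tilde P)-J(u^1)$ and $\mathbb EZ^2\le H^2\kappa(u^1)$. Lemma 1 and (14) yield
$$D_v\underline J^\pi=D_vJ^\pi(\tilde P)+O(H\kappa^\pi).$$

Next, $J^\pi(\tilde P^{[e]})=J^\pi(\tilde P)+D_eJ^\pi(\tilde P)/\tilde P_e$. Integration by parts in $\gamma_e$ gives $\mathbb E_\ell[(\gamma_e-N_e/2)J^*(\tilde P)]=\mathbb E_\ell D_eJ^{\tilde\pi}(\tilde P)$. Thus
$$\phi_e=\mathbb E_\ell\big[\zeta_e'D_eJ^{\tilde\pi}(\tilde P)\big],\qquad\zeta_e'=\frac2{\nu_y}+\frac{\zeta_e}{1+\zeta_e}\cdot\frac{2\gamma_y}{\nu_y}.$$
Under our bounds on the weights, $\zeta_e'=\zeta_e+O(\iota/N_e)$. By (3) and (14), replacing $\zeta$ with $\zeta'$ costs $O(H\kappa^\pi)$.

All comparisons hold simultaneously for every $\pi$, so we may set $\pi=\tilde\pi$ and average. The terms $\zeta_eD_e\underline J^{\tilde\pi}$ and $\zeta_e'D_eJ^{\tilde\pi}(\tilde P)$ are always bounded in magnitude by $H(1+|\gamma_e-N_e/2|)$. By Cauchy–Schwarz, the excluded weights contribute negligibly. ∎

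### A.4 Proof of Lemma 6

We replace the last constraint in (8) by a steep penalty. We then bound the correlation at an optimal plan by second derivatives of the optimal value, and integrate those derivatives against the prior.

**Step 1: a penalized problem.** Discard edges with $\alpha_e=0$. Write $P_e=G_e/G_y$, where the $G_e\sim\mathrm{Gamma}(\alpha_e)$ are independent and $G_y=\sum_{e\in y}G_e$. Put $g_e=\log G_e$, so that $D_e=\partial/\partial g_e$.

Partition the space of vectors $g$ into unit cubes with integer corners, and fix a cube. Call $e$ *active* if $-\iota\le g_e<\iota$, and let $M$ count the active edges. Let $P^\circ$ be the kernel at the cube's lower corner, so $P_e^\circ/P_e\in[1/3,3]$. Define $\partial_e=(P_e^\circ/P_e)D_e$. By (3), $\partial_e\underline J^\pi$ is affine in each row of $P$.

A *relaxed plan* is a plan in which $\sigma_e=0$ unless $e$ is active and in $\mathcal K$, and
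$$\sigma_e\le3\epsilon,\qquad\sum_{e\in y}P_e^\circ\sigma_e^2\le3\epsilon^2(1-\lambda_y).$$
These plans form a compact set that is the same throughout the cube. Define
$$U_e=\sigma_e\mathrm{Cov}_\mu(s_e,\partial_e\underline J^\pi),\qquad p_e=\Big(\frac{\sigma_e^2(q_e+\eta)}{50\eta}\Big)^\iota.$$
Let $U=\sum_eU_e$, $p=\sum_ep_e$ and $f=\underline J+U-p$. Let $F(g)$ be the maximum of $f$ over relaxed plans.

Each $G_y$ is $\mathrm{Gamma}(\beta)$. Except with negligible probability, all of them lie in $[L\exp(-\iota),\exp\iota)$, and then every edge with $P_e\ge1/L$ is active. In that case, multiplying the amplitudes of an admissible plan by $P_e/P_e^\circ$ gives a relaxed plan with $U=W$ and $p_e\le(18/50)^\iota$. Since $\Xi_\eta\le H^2$ always,
$$\mathbb E\,\Xi_\eta\le\mathbb E[F-J^*]+\mathrm{neg}.\tag{15}$$
Here we used $F\ge J^*$, which follows by taking an optimal policy, no truncation and $\sigma=0$.

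**Step 2: estimates for relaxed plans.** For every $z\in\mathcal K$,
$$\sum_e\mathrm{Cov}_\mu(s_e,q_z^\pi)^2\le\iota(q_z+\eta)^2,\tag{16}$$
$$\sum_e(D_eq_z)^2\le2\iota(q_z+\eta)^2,\tag{17}$$
$$\sum_e\sigma_e\,\mathbb E_\mu|\partial_eq_z^\pi|\le C\epsilon\iota(q_z+\eta).\tag{18}$$
To prove these, we use $q\log(1/q)\le\iota(q+\eta)$ and the variational inequality
$$\mathbb E_{\mu'}Y\le\mathrm{KL}(\mu'\|\mu)+\log\mathbb E_\mu\exp Y.\tag{19}$$
Events of probability zero contribute nothing and are ignored.

Estimate (16) is the level-one inequality (see O'Donnell, 2014). Put $\bar s=s-\mathbb E_\mu s$ and $\mu'=(q_z^\pi/q_z)\mu$, so that $\mathrm{KL}(\mu'\|\mu)\le\log(1/q_z)$. For a unit vector $v$, (19) and Hoeffding's lemma give $\mathbb E_{\mu'}[v\cdot\bar s]\le\sqrt{\log(1/q_z)/2}$. Multiply by $q_z$ and maximize over $v$.

For the other two estimates, fix $\pi$ and condition the trajectory on drawing $z$. Let $d_y'$ be the conditional probability of a draw at $y$, and let $P_y'$ be the conditional law of that draw. The score formula in Lemma 1 gives
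$$D_eq_z^\pi=q_z^\pi d_y'(P_e'-P_e)\qquad(e\in y),$$
which vanishes after the period of $z$. Summing over rows up to that period, the chain rule for relative entropy gives
$$\sum_yd_y'\big[\mathrm{KL}(P_y'\|P_y)+\log(1/\lambda_y)\big]\le\log(1/q_z^\pi).$$
By Pinsker's inequality, the vector $(D_eq_z^\pi)_e$ has Euclidean norm at most $\sqrt{2\iota}\,(q_z^\pi+\eta)$. Averaging over $\pi$ proves (17).

Next apply (19) within a row to $Y_e=\pm\sigma_e/(3\epsilon)$, using $\exp Y\le1+Y+Y^2$ and $\sum_eP_eY_e^2\le1-\lambda_y$. This gives
$$\sum_{e\in y}\sigma_e|P_e'-P_e|\le3\epsilon\big[\mathrm{KL}(P_y'\|P_y)+\log(1/\lambda_y)\big],$$
and (18) follows.

We need one more estimate. Let $\mathcal B^\pi(v,w)=\sum_{e,e'}v_ew_{e'}\partial_e\partial_{e'}\underline J^\pi$. If $|v_e|,|w_e|\le\sigma_e$ for all $e$, then
$$|\mathcal B^\pi(v,w)|\le CH\sum_e\sigma_e^2q_e^\pi.\tag{20}$$
Lemma 1 handles the terms containing $D_eD_{e'}\underline J^\pi$. The remaining terms come from differentiating $1/P_{e'}$ within its row. By (3), they total at most $CH\sum_y\sum_{e'\in y}q_{e'}^\pi\sigma_{e'}(\sigma_{e'}+\sum_{e\in y}P_e\sigma_e)$. Since $q_{e'}^\pi$ is proportional to $P_{e'}$ within a row, Jensen's inequality gives (20).

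**Step 3: optimality conditions.** From here on, fix a maximizing plan. Setting one amplitude to zero is feasible, so
$$0\le p_e\le U_e\le3H\sigma_eq_e\le H.$$
Since $H\le\exp\iota$ and $\underline J\le J^*$, it follows that
$$\sigma_e^2q_e\le C\eta,\qquad p\le U,\qquad F-J^*\le U.\tag{21}$$

Within the cube, $F$ is a maximum of functions with uniformly bounded second derivatives. It therefore becomes convex after adding a quadratic. At almost every $g$, it has a second-order expansion along each coordinate, with derivatives $F_e'$ and $F_e''$. Fix such a $g$.

For $|\tau|\le1$, the law $\mu_\tau=(1+\tau\bar s_e)\mu$ still has independent bits. Let $T_e$ denote differentiation in $\tau$ at zero. As a function of $g_e$ and $\tau$, the difference $F-f$ is nonnegative and vanishes at the current point. Its gradient is thus zero and its Hessian is positive semidefinite:
$$F_e'=D_ef,\qquad K_e:=F_e''-D_e^2f\ge0,\qquad I_e:=-T_e^2f\ge0,\qquad(T_eD_ef)^2\le K_eI_e.\tag{22}$$

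The quantities $\underline J$, $q_z$ and $U_{e'}$ for $e'\ne e$ are affine in $\tau$, while $T_e^2U_e=-2\mathrm{Var}(s_e)U_e$. Hence, by (16) and (21),
$$\sum_eI_e\le\frac U2+\iota^2\sum_zp_z\sum_e\frac{\mathrm{Cov}_\mu(s_e,q_z^\pi)^2}{(q_z+\eta)^2}\le2\iota^3U.\tag{23}$$

Varying $g_e$ moves its row along a straight line, with $D_eP_e=P_e(1-P_e)$. On functions affine in that row, $D_e^2=(1-2P_e)D_e$. This applies to $\underline J$, $U$ and each $q_z$. Therefore, by (17) and (21),
$$K_e\le F_e''+|F_e'|+Y_e,\qquad Y_e:=\iota^2\sum_zp_z\frac{(D_eq_z)^2}{(q_z+\eta)^2},\qquad\sum_eY_e\le2\iota^3U.\tag{24}$$

**Step 4: from correlation to curvature.** Define
$$R_e=|\partial_eU|+|T_e\partial_eU|+|\partial_ep|+|T_e\partial_ep|.$$
We claim that
$$\sum_e\sigma_eR_e\le CH\eta M+C\epsilon\iota^3U.\tag{25}$$
Take $v_e=\pm\sigma_e$ with arbitrary signs. Let $\bar s'$ be a copy of $\bar s$ independent of $(\pi,s)$, and multiply vectors coordinatewise. Then
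$$\sum_ev_e\partial_eU=\mathbb E\,\mathcal B^\pi(v,\sigma\bar s),\qquad\sum_ev_eT_e\partial_eU=\mathbb E\big[\mathcal B^\pi(v\bar s,\sigma\bar s)-\mathcal B^\pi(v\bar s',\sigma\bar s')\big].$$
Both are at most $CH\eta M$ by (20) and (21). Since $|T_eq_z|\le q_z$, the chain rule gives
$$|\partial_ep|+|T_e\partial_ep|\le2\iota^2\sum_zp_z\frac{\mathbb E_\mu|\partial_eq_z^\pi|}{q_z+\eta}.$$
Together with (18), this proves (25).

Put $b=H\eta/\epsilon^2$, and consider an active edge. If $R_e>Hq_e$, then $U_e\le3\sigma_eR_e$. Otherwise $|F_e'|\le4Hq_e$, and (21) gives $\sigma_e^2(|F_e'|+b)\le CH\eta$. Moreover, by (22),
$$U_e=\sigma_eT_e\partial_e\underline J\le3\sigma_e\sqrt{K_eI_e}+\sigma_eR_e.$$
In both cases,
$$U_e\le C\sqrt{\frac{H\eta K_eI_e}{|F_e'|+b}}+3\sigma_eR_e.$$

Sum over active edges and use Cauchy–Schwarz, (23) and (25). Since $\epsilon\iota^3=1/\iota$, solving for $U$ yields
$$U\le C\iota^3H\eta\sum_{e\text{ active}}\Big(1+\frac{K_e}{|F_e'|+b}\Big).$$
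Now substitute (24). The terms $Y_e$ contribute at most $C\iota^6\epsilon^2U\le U/2$. We conclude that
$$F-J^*\le U\le C\iota^3H\eta\sum_{e\text{ active}}\Big(2+\frac{F_e''}{|F_e'|+b}\Big).\tag{26}$$

**Step 5: integration against the prior.** The density of $g_e$ is $\chi(x)=\alpha_eh_{\alpha_e+1}(\exp x)$, with $h$ as in Section A.2. It is unimodal and bounded by $\alpha_e$. In particular, $e$ is active with probability at most $2\iota\alpha_e$.

Fix the other coordinates, and let $g_e$ range over one of the $2\iota$ unit intervals on which $e$ is active. Define $\Theta(x)=\mathrm{sign}(x)\log(1+|x|/b)$. Each second derivative $\partial_e\partial_{e'}\underline J^\pi$ is $O(H)$, and $p\le HM$. With (17), this gives $|F_e'|\le C\iota^2HM$, and hence $|\Theta(F_e')|\le C\iota$.

The function $F_e'$ becomes nondecreasing after adding a linear function. The same holds for $\Theta(F_e')$, because $\Theta$ is increasing and Lipschitz. The singular part of the measure $d\Theta(F_e')$ is therefore nonnegative. Integration by parts on the interval gives
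$$\int\chi\,\frac{F_e''}{|F_e'|+b}\,dg_e\le\int\chi\,d\Theta(F_e')\le C\iota\Big(2\sup\chi+\int|\chi'|\Big)\le C\iota\alpha_e.$$

By (22) and (24), the ratios $F_e''/(|F_e'|+b)$ are uniformly bounded below, so Fubini's theorem applies. The sum in (26) thus has expectation at most $C\iota^2\sum_e\alpha_e=C\iota^2\beta HSA$. Combining this with (15) proves the lemma. ∎

### A.5 Proof of Theorem 2

Let $h=\lfloor H/3\rfloor$, and let $d$ be the largest integer with $2^{d+1}+2\le S$. Then $d+1\le h$. Use a waiting state, a binary tree of depth $d$, and two absorbing states called good and bad.

The agent starts in the waiting state. Its actions choose an arrival time at the root in $\{1,\dots,h\}$, and then a leaf. These transitions are deterministic. Each combination of arrival time, leaf and action at the leaf is a distinct row, which we call an arm. There are $n=h2^dA\ge\max\{32,cHSA\}$ arms.

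Arm $i$ leads to the good state with probability $\theta_i\sim\mathrm{Beta}(1/n,\beta-1/n)$, independently across arms, and otherwise leads to the bad state. The good state pays one in each of the last $h$ periods. All other rewards are zero. Giving each deterministic row mass $\beta$ on its single outcome satisfies Assumption 1, and arm $i$ has value $h\theta_i$.

Let $\theta_*=\max_i\theta_i$ and $\Sigma=\sum_i\theta_i$. We have
$$\frac3{4\beta^2}\le\mathbb E\sum_i\theta_i^2=\frac{1+1/n}{\beta(\beta+1)}\le\frac2{\beta^2}.$$
The integer moments of $\beta\theta_i$ are at most those of $\mathrm{Gamma}(1/n)$, so $\mathbb E\Sigma^3\le6/\beta^3$. Since $\sum_i\theta_i^2\le\theta_*^{1/2}\Sigma^{3/2}$, Cauchy–Schwarz gives $\mathbb E\theta_*\ge3/(32\beta)$.

Until the good state is first reached, every arm has posterior mean at most $1/(n\beta)$. If $\ell-1\le n\beta/2048$, that state is therefore reached before episode $\ell$ with probability at most $1/2048$. The arm chosen in episode $\ell$ then has expected success probability at most
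$$\frac1{n\beta}+\sqrt{\frac{\mathbb E\theta_*^2}{2048}}\le\frac2{32\beta}.$$
Each such episode contributes regret at least $h/(32\beta)$. Summing over them proves the theorem. ∎

## References

J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

P. Agrawal, J. Chen and N. Jiang. Improved worst-case regret bounds for randomized least-squares value iteration. *AAAI*, 2021.

A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Chen, R. Zhou, Z. Zhang, M. Fazel and S. S. Du. Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521, 2025.

O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.

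T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15, 1987.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

I. Osband and B. Van Roy. Bootstrapped Thompson sampling and deep exploration. arXiv:1507.00300, 2015.

I. Osband, B. Van Roy, D. J. Russo and Z. Wen. Deep exploration via randomized value functions. *JMLR*, 20, 2019. arXiv:1703.07608.

D. B. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 9, 1981.

D. Russo. Worst-case regret bounds for exploration via randomized value functions. *NeurIPS*, 2019.

M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*, 2019.

D. Tiapkin, D. Belomestny, D. Calandriello, É. Moulines, R. Munos, A. Naumov, M. Rowland, M. Valko and P. Ménard. Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. *NeurIPS*, 2022.

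Z. Xiong, R. Shen, Q. Cui, M. Fazel and S. S. Du. Near-optimal randomized exploration for tabular Markov decision processes. *NeurIPS*, 2022.

H. Xu, T. Ma and S. S. Du. Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. *COLT*, 2021.

G. Zamir, V. Boone, M. Zurek and Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.

Z. Zhang, Y. Chen, J. D. Lee and S. S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22, 2021.
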